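\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[T1]{fontenc}
\newcommand{\Agg}{\mathbf{AGG}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Fault-Tolerant Data Aggregation with Pure Privacy and Optimally Few Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In 2016 Grining, Klonowski and Syga presented a private aggregation protocol in which each of $n$ users exchanges masks with $\Theta(\log n)$ random neighbors. Their analysis, like that of later protocols on sparse graphs, needs the honest users to form a connected graph. This forces a logarithmic degree and leaves a positive probability of a privacy failure.

We show that connectivity is not needed if the adversary sees only the messages of the parties it controls. Let the inputs lie in $\{0,\dots,\Delta\}$ and let at least $h$ users stay honest and working. Our protocol uses $O(\frac nh\log\frac{2\Delta}{\eps})$ neighbors per user in expectation, and is $(\eps,0)$-differentially private against an unbounded, adaptive and active adversary. For $h=n/2$ the number of neighbors does not depend on $n$ and the error is $O(\Delta/\eps)$. Users may fail in the middle of the execution.

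We also prove a lower bound for arbitrary interactive protocols. For a wide range of parameters, the optimal number of neighbors under $(\eps,\delta)$-privacy turns out to be $\Theta(\frac nh\log\min\{\Delta/\eps,1/\delta,h\})$.

\medskip\noindent\textbf{Keywords:} data aggregation, pure differential privacy, fault tolerance, lower bounds
\end{abstract}

\section{Introduction}

In private data aggregation an untrusted aggregator should learn the approximate sum of $n$ values, and little about any one of them. If users talk only to the aggregator, unconditional privacy costs an error of order $\sqrt n$~\cite{BNO,CSSlower}. Computational assumptions remove this obstacle~\cite{Shi}, and Chan et al.~\cite{CSS} made that approach tolerate failures, with an error that grows with their number.

Grining et al.~\cite{GKS} allowed a little communication between users instead. In their protocol, PAALEC, neighbors exchange masks that cancel in the sum. On a random graph of average degree $8\log n$ the error does not depend on $n$, even if half of the users are compromised or absent. Later protocols~\cite{Bell,GOPA} handle malicious and vanishing users better, but their degree is still of order $\log(n/\delta)$.

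There is a simple reason to expect that $\log(1/\delta)$ neighbors are necessary. If half of the users are compromised, a user with $d$ random neighbors is surrounded with probability about $2^{-d}$, and then the adversary can remove all of its masks. However, the adversary need not \emph{know} that the user is surrounded, since there may be one more mask that it has not seen. We show that this doubt is enough for pure differential privacy at constant degree. We also find the optimal degree, which addresses the question from~\cite{GKS} on the trade-off between privacy, communication and accuracy.

\subsection{Our Contribution and Organization of the Paper}

Sect.~\ref{s:def} fixes the definitions and Sect.~\ref{s:old} recalls PAALEC. The lower bound is in Sect.~\ref{s:lower} and the new protocol is in Sect.~\ref{s:new}. Related work is discussed in Sect.~\ref{s:prev} and open problems in Sect.~\ref{s:end}. Longer proofs are in the Appendix. We have two main results. In both, $h$ is the guaranteed number of honest, working users, and it may be much smaller than $n$.

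\begin{itemize}
\item Every accurate and unconditionally private protocol needs $\Omega(\frac nh\log\min\{\Delta/\eps,1/\delta,h\})$ neighbors per user (Theorem~\ref{t:lower}; the range of parameters is given in Corollary~\ref{c:tight}). The protocol may have any number of rounds, and its communication pattern may depend on the inputs.
\item We construct a two-round protocol with $\delta=0$ and $O(\frac nh\log\frac{2\Delta}{\eps})$ neighbors per user (Theorem~\ref{t:main}). It needs no keys, no setup and no recovery round. If $\kappa$ users fail during the execution, its error is $O(\frac\Delta\eps\sqrt{(1+\kappa)n/h})$. Together with a standard argument for large $\delta$, this matches the lower bound.
\end{itemize}

\begin{table}[h]
\centering
\caption{Guarantees for $h=n/2$ with no failures during the execution. Constant factors are omitted. The first three protocols keep their guarantees when the graph is revealed.}
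\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Protocol & Neighbors & Privacy & Error\\
\midrule
PAALEC~\cite{GKS} & $\log n$ & $(\eps,\delta+1/n)$, computational & $\frac\Delta\eps\sqrt{\log(1/\delta)}$\\
GOPA~\cite{GOPA} & $\log(n/\delta)$ & $(\eps,\delta)$ & $\frac\Delta\eps\sqrt{\log(1/\delta)}$\\
\cite{Bell} with noise from~\cite{GX} & $\log(n/\delta)$ & $(\eps,\delta)$, computational & $\Delta/\eps$\\
Theorem~\ref{t:main} & $\log(2\Delta/\eps)$ & $(\eps,0)$, adaptive & $\Delta/\eps$\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{t:main} has two limitations. First, the adversary must not observe which honest users talk to each other. Theorem~\ref{t:lower} shows that this assumption cannot be dropped. Second, its constants are very large, so the result is asymptotic. For moderate $n$, Theorem~\ref{t:unif} gives pure privacy with small constants, at essentially the degree used in~\cite{GKS}.

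\section{Definitions and Tools}\label{s:def}

There is an aggregator $\Agg$ and a set $V$ of $n$ users. User $v$ holds $\xi_v\in\{0,\dots,\Delta\}$, where $\Delta\ge1$. The parties have independent private coins. In each of finitely many synchronous rounds, any party may send a finite message to any other over a private channel. Two users are \emph{neighbors} if some message passes between them. A protocol has \emph{degree at most $d$} if, on every input and without faults, the expected average number of neighbors of a user is at most $d$.

The adversary is computationally unbounded and controls $\Agg$. It sees the states of the parties it controls and the messages that they send or receive, and nothing else. A \emph{static} adversary corrupts at most $n-h$ users in advance, and they follow the protocol. An \emph{adaptive} adversary may corrupt users at any time, even after the execution, and make them deviate arbitrarily. It may also crash users before they finish. It must leave at least $h$ users neither corrupted nor crashed.

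\begin{definition}
A protocol is $(\eps,\delta)$-private against a class of adversaries if for each adversary in the class, all inputs $\xi,\xi'$ that differ only at a user $u$, and each set $\mathcal S$ of views in which $u$ is not corrupted,
$$\Pr\nolimits_\xi[\mathrm{view}\in\mathcal S]\le e^\eps\Pr\nolimits_{\xi'}[\mathrm{view}\in\mathcal S]+\delta .$$
\end{definition}

\begin{definition}
Let $\alpha>1$ and $\beta>0$. The distribution $Geom(\alpha)$ gives mass $\frac{\alpha-1}{\alpha+1}\alpha^{-|s|}$ to $s\in\mathbb Z$. The P\'olya distribution $Pol(\beta,\alpha)$ on $\mathbb N=\{0,1,\dots\}$ has generating function $(\frac{\alpha-1}{\alpha-z})^\beta$. We write $Noise(\beta,\alpha)$ for the law of the difference of two independent $Pol(\beta,\alpha)$ variables.
\end{definition}

The following standard properties can be read off the generating functions. The parameter $\beta$ is additive under independent sums, and $Noise(1,\alpha)=Geom(\alpha)$. The variance of $Noise(\beta,\alpha)$ is $2\alpha\beta/(\alpha-1)^2\le2\beta/\ln^2\alpha$. The mass function $\pi$ of $Pol(\beta,\alpha)$ satisfies
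\begin{equation}\label{e:pol}
(s+1)\,\pi(s+1)=\alpha^{-1}(s+\beta)\,\pi(s).
\end{equation}
For $Z\sim Geom(\alpha)$ and complex $z$ with $|\mathrm{Re}\,z|<\ln\alpha$,
\begin{equation}\label{e:mgf}
\E e^{zZ}=\frac1{1+\nu(1-\cosh z)},\qquad\text{where }\nu=\Var Z=\frac{2\alpha}{(\alpha-1)^2}.
\end{equation}

We also use Hadamard's three-lines theorem. Let $G$ be bounded and continuous on the strip $0\le\mathrm{Re}\,w\le w_0$ and analytic inside it. If $|G|\le1$ on the left edge and $|G|\le t$ on the right edge, then $|G(w)|\le t^{\mathrm{Re}\,w/w_0}$ on the strip.

The unit vector of user $v$ is $e_v$. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

\section{Protocol by Grining et al. -- Description}\label{s:old}

In PAALEC every user sends a uniformly random mask to each neighbor in a graph. It adds the masks it received to its input and subtracts those it sent. With a small probability it also adds a sample of $Geom(e^{\eps/\Delta})$. The results travel to $\Agg$ under homomorphic encryption, through local aggregators. The encryption does not help against an adversary who controls all aggregators, so we leave it out.

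The adversary learns only the noisy sum of each connected component of the honest subgraph. Hence privacy holds if every component contains a user who added noise \cite[Theorem~3]{GKS}. In the random graph $G(n,p)$ with $p\ge8\log n/n$, a random set of at least $n/2$ users is connected with probability at least $1-1/n$ \cite[Theorem~4]{GKS}. These two statements give the first row of the table.

This argument gives nothing at constant degree, where a constant fraction of honest users have no honest neighbor. Moreover, one user who fails after exchanging masks leaves a uniformly random term in the sum.

\section{Analysis of Arbitrary Protocols -- The Number of Neighbors}\label{s:lower}

We first ask how far the degree can be reduced. The bounds below hold even if no user fails.

\begin{theorem}\label{t:lower}
Let $h\le n/2$, let $K\ge2$ be an integer, and put $\delta'=\delta+e^{-h/12}$. Assume $\eps+\delta'<1/2$. Suppose that a protocol of degree at most $d$ is $(\eps,\delta)$-private against static adversaries, and has mean squared error at most $n\Delta^2/(400K^2)$ on every input. Then
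\begin{align}
d&\ge\frac n{48h}\ln\frac1{4/\min\{K,\Delta+1\}+2\delta'},\label{e:lb1}\\
d&\ge\frac n{576h}\ln\frac1{\eps+\delta'}.\label{e:lb2}
\end{align}
If privacy also holds when the adversary is told which users are neighbors, then
\begin{equation}\label{e:lb3}
d\ge\frac n{48h}\ln\frac1{2/K^2+2\delta'}.
\end{equation}
\end{theorem}

The proof is in Appendix~A. Accuracy forces the messages sent and received by a typical user to determine its input. A random coalition sees these messages with some of the conversations erased. We bound what the erasures can hide by complex interpolation, a method taken from lossy population recovery~\cite{MS,DOS,PSW}.

Take $h=n/2$, $\delta\le1/n$, and constant $\eps$, $\Delta$ and error. Then (\ref{e:lb3}) says that a visible graph needs degree $\Omega(\log n)$. For a hidden graph the theorem gives only a constant, and the next section attains it.

\section{Precise Aggregation with Few Neighbors}\label{s:new}

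\subsection{Modified Model}

Users choose their neighbors at random, afresh in each execution. We distinguish two kinds of failures. An \emph{absent} user is offline from the start. Anyone who tries to contact it notices this and discards the mask. A \emph{late} failure is a crash after the start and before the user's message to $\Agg$. Each mask of such a user may or may not be counted by the other endpoint.

In statements on accuracy, all working users follow the protocol, and the failure pattern (who fails, and which pairs are counted) is fixed independently of the coins. The target is the sum of the inputs of the users who report to $\Agg$. Statements on privacy need none of these assumptions.

\subsection{Building Blocks}

Our masks are sums of \emph{tokens}. A token of value $a$ on an ordered pair $(v,w)$ contributes the vector $a(e_v-e_w)$. Put $\lambda_j=2\cdot8^{-j}$ for $j\ge0$.

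\begin{lemma}\label{l:core}
Let $|H|=h\ge2$. For each $(v,w)\in H^2$ and each $j\ge0$, independently place a Poisson number of tokens of value $2^j$ on $(v,w)$, with mean $\lambda_j/h$. Let $N\in\mathbb Z^H$ be the sum of all contributions. Then for all $m\in\mathbb Z^H$ and $u,v\in H$,
$$\Pr[N=m+e_u-e_v]\le2^{19}\Pr[N=m].$$
\end{lemma}

This lemma replaces connectivity. Each user takes part in only $O(1)$ tokens on average, and a constant fraction of users take part in none. Still, the bound holds for every $m$, however unlikely, and it does not depend on $h$. The proof is in Appendix~B.

Next we reduce $2^{19}$ to a factor close to $1$, using logarithmically many scaled copies of $N$. This rests on the following lemma, proved in Appendix~C.

\begin{lemma}\label{l:amp}
For each $0<\eta\le1/2$ there are positive integers $a_0,\dots,a_k$, with $k=O(\ln(1/\eta))$ and $\sum_ia_i^2=O(\eta^{-2})$, that have the following property. If $Z_0,\dots,Z_k\sim Geom(2^{20})$ are independent and $X=\sum_ia_iZ_i$, then $\Pr[X=m\pm1]\le e^\eta\Pr[X=m]$ for all $m\in\mathbb Z$.
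\end{lemma}

The masks sum to zero, so they cannot hide the total. For this we add P\'olya noise, as in~\cite{GX,Balle}.

\begin{lemma}\label{l:smooth}
Let $M=\sum_{i=0}^ka_iN^{(i)}$, where the $a_i$ come from Lemma~\ref{l:amp} and the $N^{(i)}$ are independent copies of $N$. Let $r\in\mathbb Z^H$ be independent of $M$, with independent $Noise(1/h,\alpha)$ coordinates. Then for all $m\in\mathbb Z^H$ and $u\in H$,
$$\Pr[M+r=m\pm e_u]\ge\alpha^{-1}e^{-\eta}\Pr[M+r=m].$$
\end{lemma}

\begin{proof}
Fix $w\ne u$ and put $b=e_u-e_w$ and $\alpha_0=2^{20}$. Let $P$ be the mass function of $N$, and define
$$P'(m)=\frac{(\alpha_0^2+1)P(m)-\alpha_0P(m+b)-\alpha_0P(m-b)}{(\alpha_0-1)^2}.$$
By Lemma~\ref{l:core}, $P'\ge0$, and its total mass is $1$. Comparing characteristic functions by means of (\ref{e:mgf}), we see that $N$ has the law of $Zb+N'$, where $Z\sim Geom(\alpha_0)$ and $N'\sim P'$ are independent. So $M$ has the law of $Xb$ plus an independent vector.

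Write $r=r^+-r^-$ with independent P\'olya vectors, and let $Q$ be the mass function of $M-r^-$. By the previous paragraph and Lemma~\ref{l:amp},
$$Q(m+e_u-e_w)\ge e^{-\eta}Q(m)\qquad\text{for all $m$ and all $w\in H$.}$$
Let $\pi$ be the mass function of $r^+$ on $\mathbb N^H$, and let $|s|=\sum_ws_w$. By (\ref{e:pol}),
\begin{align*}
\Pr[M+r=m+e_u]&\ge\sum_{s\ne0}\sum_w\frac{s_w}{|s|}\,\pi(s)\,Q(m+e_u-s)\\
&=\frac1\alpha\sum_s\pi(s)\sum_w\frac{s_w+1/h}{|s|+1}\,Q(m-s+e_u-e_w).
\end{align*}
The weights in the inner sum add up to $1$, so the last line is at least $\alpha^{-1}e^{-\eta}\sum_s\pi(s)Q(m-s)$. This is the claim for $+e_u$. The claim for $-e_u$ follows because $M+r$ is symmetric. \qed
\end{proof}

\subsection{Protocol Description}

We call the following scheme the \emph{Token Protocol}.

\begin{description}
\item[Public parameters.] Put $D=\min\{\Delta,h\}$, $\eta=\eps/(10D)$ and $\alpha=e^{9\eta}$. Take $a_0,\dots,a_k$ from Lemma~\ref{l:amp}, and fix an order on $V$.
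\item[Algorithm for node $v$.] \hfill
\begin{itemize}
\item For each $w>v$ draw
$$x_{vw}=\sum_{i=0}^k\sum_{j\ge0}a_i2^j\,(U_{ij}-U'_{ij}),$$
where all $U_{ij},U'_{ij}$ are fresh independent Poisson variables of mean $\lambda_j/h$. Almost surely only finitely many are nonzero. Send $x_{vw}$ to $w$ \textbf{only if} $x_{vw}\ne0$.
\item For each $w<v$ set $x_{vw}=-x_{wv}$ if an integer $x_{wv}$ arrived from $w$, and $x_{vw}=0$ otherwise.
\item Round $D\xi_v/\Delta$ up or down at random, without bias, to $y_v\in\{0,\dots,D\}$. Draw $r_v\sim Noise(1/h,\alpha)$. Send $c_v=y_v+r_v+\sum_{w\ne v}x_{vw}$ to $\Agg$.
\end{itemize}
\item[Final aggregation.] $\Agg$ outputs $\frac\Delta D\sum_vc_v$, where the sum is over the reports received.
\end{description}

\subsection{Comparison and Analysis}

\begin{theorem}\label{t:main}
There is an absolute constant $C$ such that, for all $2\le h\le n$, $\Delta\ge1$ and $0<\eps\le1$, the Token Protocol has the following properties.
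\begin{enumerate}
\item[(a)] Without faults, the graph of neighbors is $G(n,p)$ with $p\le\frac Ch\ln\frac{2\min\{\Delta,h\}}\eps$.
\item[(b)] It is $(\eps,0)$-private against adaptive adversaries.
\item[(c)] With any number of absent users and $\kappa$ late failures, the output is unbiased and its variance is at most $(3+C\kappa)\,n\Delta^2/(h\eps^2)$.
\end{enumerate}
\end{theorem}

We prove the three parts in turn.

\paragraph{Communication.} The masks of different pairs are independent and identically distributed. Each is nonzero with probability at most $2(k+1)\sum_j\lambda_j/h\le5(k+1)/h$. Since $k=O(\ln(1/\eta))$, part (a) follows.

\paragraph{Privacy protection.} We may fix the coins of the adversary. Let $\xi,\xi'$ differ only at $u$, and fix a view $\omega$ in which $u$ is not corrupted. It suffices to compare the two probabilities of $\omega$. If $u$ crashes in $\omega$, they are equal, since $\xi_u$ affects only the report $c_u$. Otherwise choose a set $H\ni u$ of exactly $h$ users who are neither corrupted nor crashed in $\omega$.

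Condition on all coins except those that produce the masks between two users of $H$ and the noise $r=(r_v)_{v\in H}$. The rounded inputs $y,y'$ are now fixed. They differ only at $u$, and by at most $D$. The vector $M$ with coordinates $M_v=\sum_{w\in H\setminus\{v\}}x_{vw}$ has the law described in Lemma~\ref{l:smooth}.

As long as the adversary does not corrupt or crash a user of $H$, the inputs of $H$ and the remaining coins affect what it sees only through $y_H+M+r$. Indeed, the masks sent out of $H$ are fixed, and each report from $H$ is a coordinate of this vector plus masks shared with users outside $H$. In $\omega$ the adversary never touches $H$. Hence there is a set $\mathcal T\subseteq\mathbb Z^H$, the same for both inputs, such that the view equals $\omega$ exactly when $y_H+M+r\in\mathcal T$.

By at most $D$ applications of Lemma~\ref{l:smooth}, replacing $y$ with $y'$ changes the probability of this event by a factor of at most $(\alpha e^\eta)^D=e^\eps$. Averaging over the conditioned coins gives (b).

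\paragraph{Accuracy.} Masks between two reporting users cancel. What remains is the rounding errors, the noise, and at most $\kappa n$ variables $x_{vw}$, all independent and centered. After scaling by $\Delta/D$, the noise has variance at most
$$\frac{\Delta^2}{D^2}\cdot\frac{2n}{81h\eta^2}=\frac{200}{81}\cdot\frac{n\Delta^2}{h\eps^2}.$$
Rounding contributes nothing if $D=\Delta$, and at most $n\Delta^2/(4h^2)$ otherwise. Finally,
$$\Var\,x_{vw}=\frac2h\sum_ia_i^2\sum_j4^j\lambda_j=\frac8h\sum_ia_i^2=O\Big(\frac{D^2}{h\eps^2}\Big).$$
This gives (c) and completes the proof of Theorem~\ref{t:main}. \qed

\paragraph{Remarks and Extensions.} If there are no late failures, one can keep the uniform masks of PAALEC. In the \emph{Uniform Protocol} all arithmetic is modulo $q=2n\Delta+1$ and inputs are not rounded. Each pair of users shares a uniform mask independently with probability $p$, and $r_v\sim Noise(2/h,e^{0.9\eps/\Delta})$. The output is an element of $\{0,\dots,n\Delta\}$ that is cyclically closest to $\sum_vc_v$.

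\begin{theorem}\label{t:unif}
Let $2\le h\le n$ and $0<\eps,\delta\le1$. Without late failures, the Uniform Protocol has mean squared error at most $20n\Delta^2/(h\eps^2)$. Moreover:
\begin{enumerate}
\item[(a)] For $p=\min\{1,\frac2h\ln\frac{20qh}\eps\}$ it is $(\eps,0)$-private against adaptive adversaries.
\item[(b)] For $p=\min\{1,\frac4h\ln\frac8\delta\}$ it is $(\eps,\delta)$-private against static adversaries, even if the graph is revealed.
\end{enumerate}
\end{theorem}

The proof is in Appendix~D. For $h=n/2$ the degree in (a) is at most $8\ln n+4\ln(30\Delta/\eps)$. Part (b) is the usual giant component argument, included to cover large $\delta$.

\begin{corollary}\label{c:tight}
There is an absolute constant $h_0$ such that the following holds. Let $h_0\le h\le n/2$, $h^{-1/3}\le\eps\le1/5$ and $0\le\delta\le1/5$. Consider all protocols that are $(\eps,\delta)$-private against static adversaries and have mean squared error at most $20n\Delta^2/(h\eps^2)$. Their optimal degree is
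$$\Theta\Big(\frac nh\ln\Lambda\Big),\qquad\text{where }\Lambda=\min\Big\{\frac\Delta\eps,\frac1\delta,h\Big\}.$$
For $\delta=0$ the same holds against adaptive adversaries.
\end{corollary}

\begin{proof}
Since $1/\eps\le h^{1/3}$, the upper bound follows from Theorems~\ref{t:main} and~\ref{t:unif}(b). For the lower bound take $K=\lfloor h^{1/7}\rfloor$. For large $h$ we have $20/(h\eps^2)\le1/(400K^2)$, $\eps+\delta'<1/2$ and $\delta'\le2/\Lambda$, so Theorem~\ref{t:lower} applies. Bound (\ref{e:lb2}) always gives $\Omega(n/h)$, so we may assume that $\Lambda$ is large. If $1/\eps\ge\sqrt\Lambda$, the claim follows from (\ref{e:lb2}). Otherwise $\Delta\ge\sqrt\Lambda$, so $\min\{K,\Delta+1\}\ge\lfloor\Lambda^{1/7}\rfloor$, and the claim follows from (\ref{e:lb1}). \qed
\end{proof}

\section{Previous and Related Work}\label{s:prev}

Canceling masks were combined with distributed noise by \'Acs and Castelluccia~\cite{AC}. The protocols closest to ours are PAALEC~\cite{GKS}, the secure aggregation of Bell et al.~\cite{Bell}, and GOPA of Sabater et al.~\cite{GOPA}. Bell et al. repair late failures exactly, using additional rounds. GOPA uses $O(\frac nh\log\frac h\delta)$ random neighbors, and we take from it the idea that masks of bounded variance limit the damage of a late failure. That idea is developed for Gaussian noise in~\cite{Cor,IncA}. Pathegama et al.~\cite{Path} obtain pure privacy against a curious server, at nearly the central cost, from suitably correlated noise. Our concern is how few links suffice to create useful correlations in the presence of a coalition.

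Beimel et al.~\cite{BNO} and Chan et al.~\cite{CSSlower} showed that accurate summation, unconditionally private against $t$ users, needs $\Omega(nt)$ messages if the communication pattern is fixed. For $t=n/2$ and constant $\eps,\Delta$, our random pattern has $O(n)$ messages in expectation. Under computational assumptions $O(n)$ messages were already known to suffice \cite[Example~2.6]{BNO}, and Theorem~\ref{t:lower} does not apply in that setting. Gambs et al.~\cite{Gambs} derive an $\Omega(n\log n)$ bound for balanced secure aggregation from the existence of a surrounded user.

Hidden graphs of polylogarithmic degree were used for adaptively secure computation by Chandran et al.~\cite{Hidden}. Cyffers et al.~\cite{Muff} study private random graphs under a pairwise relaxation of differential privacy. In the shuffle model, where an anonymous channel is provided as a primitive, Ghazi et al. obtained pure privacy with $O_\eps(\log n)$ messages per user~\cite{Pure}, and approximate privacy from canceling $\pm1$ messages~\cite{Count}.

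Sums of scaled symmetric geometric variables were used as noise by Harrison and Manurangsi~\cite{HM}. Our random choice of the multipliers $a_i$ follows the idea behind random Cayley expanders~\cite{AR}.

\section{Conclusions}\label{s:end}

When a constant fraction of users is honest, the number of neighbors needed for pure privacy and error $O(\Delta/\eps)$ does not grow with the network. In the range of Corollary~\ref{c:tight} we determined the optimal number up to an absolute constant, also when the honest fraction tends to zero.

Several questions remain. The constant in Theorem~\ref{t:main} is far too large for deployment, and we made no attempt to optimize it. Our bound on the number of neighbors holds in expectation, and we do not know whether it can hold in the worst case. It would also be useful to treat networks in which only some pairs can open a channel. Finally, a corrupted user cannot harm the privacy of others, but as in~\cite{GKS} it can still spoil the result.

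\section*{Appendix}

\subsection*{A\quad Proof of Theorem~\ref{t:lower}}

We may assume $d>0$. Fix an integer $2\le J\le\min\{K,\Delta+1\}$ and put $g=\lfloor\Delta/(J-1)\rfloor\ge\Delta/(2J)$. Draw the inputs independently and uniformly from $\{0,g,\dots,(J-1)g\}$.

\paragraph{The record of a user determines its input.} The \emph{record} $\tau_v$ lists all messages sent or received by $v$, with their rounds and endpoints. Let $\tau$ be the whole transcript. A given transcript occurs exactly when every party, on receiving the messages in its record, sends those in its record and no others. This is a separate condition on the input and coins of each party (cf.\ \cite[Lemma~2.10]{BNO}). So given $\tau$, the inputs and the coins of $\Agg$ are all independent, and the law of $\xi_v$ depends only on $\tau_v$. The mean squared error is therefore at least $\sum_v\E\,\Var(\xi_v\mid\tau_v)$.

Let $\deg\tau_v$ be the number of neighbors in $\tau_v$. By Markov's inequality some user $u$ satisfies
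$$\E\deg\tau_u\le3d\qquad\text{and}\qquad\E\,\Var(\xi_u\mid\tau_u)\le\frac{3\Delta^2}{400K^2}.$$
Write $T=\tau_u$. Let $\phi(T)$ be a possible input closest to $\E[\xi_u\mid T]$. On records that never occur, let $\phi=0$. By Chebyshev's inequality,
\begin{equation}\label{e:dec}
\Pr[\phi(T)\ne\xi_u]\le\frac4{g^2}\cdot\frac{3\Delta^2}{400K^2}\le\frac{J^2}{8K^2}\le\frac18 .
\end{equation}

\paragraph{A random coalition.} Put $\rho=3h/(2n)\le3/4$, so that $\rho/(1-\rho)\le6h/n$. Leave $u$ honest, leave every other user honest independently with probability $\rho$, and corrupt the rest. By the Chernoff bound, fewer than $h$ users stay honest with probability at most $e^{-h/12}$.

Let $\tilde T$ be $T$ with the conversations with honest users deleted. The adversary can compute $\tilde T$. Hence the laws of $\tilde T$ given any two values of $\xi_u$ satisfy the privacy inequality with parameters $(\eps,\delta')$. Given $T$ and $\xi_u$, each neighbor is deleted independently with probability $\rho$.

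\paragraph{Proof of (\ref{e:lb1}) and (\ref{e:lb3}).} Let $I$ be the event that no neighbor is deleted. With probability at least $1-\frac18-\frac38$ we have both $\phi(T)=\xi_u$ and $\deg T\le8d$. Thus
\begin{equation}\label{e:iso}
\Pr[I,\ \phi(\tilde T)=\xi_u]\ge\tfrac12(1-\rho)^{8d}\ge\tfrac12e^{-48dh/n}.
\end{equation}
Comparing each value of $\xi_u$ with the value $0$ gives $\Pr[\phi(\tilde T)=\xi_u]\le e^\eps/J+\delta'$. Since $e^\eps\le2$, taking $J=\min\{K,\Delta+1\}$ proves (\ref{e:lb1}).

If the graph is revealed, the adversary also knows whether $I$ holds. Take $J=2$ and compare each value of $\xi_u$ with the other one. By (\ref{e:dec}), the left side of (\ref{e:iso}) is then at most $e^\eps\Pr[I,\ \phi(T)\ne\xi_u]+\delta'\le1/K^2+\delta'$. This proves (\ref{e:lb3}).

\paragraph{Proof of (\ref{e:lb2}).} Take $J=2$. Encode $\xi_u$ as a uniform sign $\chi$, and $\phi$ as a sign-valued function $f$. By (\ref{e:dec}), $\E[\chi f(T)]\ge3/4$. The two conditional laws of $\tilde T$ are within total variation distance $t=\eps+\delta'$. So
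\begin{equation}\label{e:tv}
|\E[\chi\,\psi(\tilde T)]|\le t\qquad\text{for every complex function $\psi$ with $|\psi|\le1$.}
\end{equation}
For a set $S$ of neighbors in $T$, let $T|_S$ keep only the conversations with $S$ and with $\Agg$. For complex $a,b$ define
$$f_{a,b}(T)=\sum_Sa^{|S|}\,b^{\deg T-|S|}f(T|_S),$$
where $S$ ranges over all such sets. If $|a|+|b|\le1$, then $|f_{a,b}|\le1$. Since the deletions are independent,
$$\E[f_{a',b'}(\tilde T)\mid T,\chi]=f_{(1-\rho)a',\ \rho+(1-\rho)b'}(T).$$
Together with (\ref{e:tv}), this shows that
\begin{equation}\label{e:small}
|\E[\chi f_{a,b}(T)]|\le t\qquad\text{whenever }|a|+|b-\rho|\le1-\rho .
\end{equation}

For $\mathrm{Re}\,w\ge0$ put
$$a=\frac1{(1+w)^2},\qquad b=\frac{\rho w^2}{(1+w)^2},\qquad G(w)=\E[\chi f_{a,b}(T)].$$
Here $|a|+|b|\le1$, because $1+|w|^2\le|1+w|^2$. So $|G|\le1$, and the series defining $G$ converges uniformly. Thus $G$ is continuous on the half-plane and analytic inside it.

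Let $w_0=2\rho/(1-\rho)\le12h/n$. If $\mathrm{Re}\,w\ge w_0$, then $s=|1+w|\ge(1+\rho)/(1-\rho)$, and so $(1-\rho)s^2\ge(1+\rho)s\ge1+2\rho s$. Consequently
$$|a|+|b-\rho|=\frac{1+\rho|1+2w|}{s^2}\le\frac{1+2\rho s}{s^2}\le1-\rho,$$
and $|G(w)|\le t$ by (\ref{e:small}). The three-lines theorem now gives $|G(w)|\le t^{\min\{1,w/w_0\}}$ for all real $w\ge0$.

For such $w$, the term $f(T)$ has weight $a^{\deg T}$ in $f_{a,b}(T)$, and the other weights add up to at most $1-a^{\deg T}$. Hence
$$|f_{a,b}(T)-f(T)|\le2(1-a^{\deg T})\le4w\deg T,$$
and $G(w)\ge3/4-12dw$. At $w=1/(48d)$ we obtain $1/2\le t^{\min\{1,w/w_0\}}$. As $t<1/2$, this forces $(w/w_0)\ln(1/t)\le\ln2$. Therefore $d\ge\ln(1/t)/(48w_0)$, which gives (\ref{e:lb2}). \qed

\subsection*{B\quad Proof of Lemma~\ref{l:core}}

We identify a summable function $F$ on $\mathbb Z^H$ with the series $\sum_mF(m)z^m$ in the variables $(z_w)_{w\in H}$, so that products are convolutions. We write $F\preceq F'$ if the inequality holds for every coefficient. This order is preserved under multiplication by a series with nonnegative coefficients. Put
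$$S_l=\frac1h\sum_{w\in H}z_w^l,\qquad\pi_T=e^{-\lambda h}\frac{(\lambda h)^T}{T!},\qquad\Pi_\lambda=\sum_{T\ge0}\pi_T\,(S_1S_{-1})^T.$$
Then $\Pi_\lambda$ is the law of the sum of unit tokens placed with mean $\lambda/h$ on each pair in $H^2$. The law of $N$ is $P=\prod_{j\ge0}\Pi_{\lambda_j}(z^{2^j})$. For $A\in\mathbb N^H$ with $|A|=T$, the coefficient of $z^A$ in $S_1^T$ is $T!/(h^TA!)$, where $A!=\prod_wA_w!$.

\paragraph{Step 1: adding a random token.} We claim that for $\lambda>1$,
\begin{equation}\label{e:add}
S_1S_{-1}\Pi_\lambda\succeq\frac{\lambda-1}{2\lambda}\,\Pi_\lambda .
\end{equation}
Fix $m$. Let $\Omega_T$ be the set of pairs $A,B\in\mathbb N^H$ with $|A|=|B|=T$ and $A-B=m$, and let $W_T=\sum_{\Omega_T}1/(A!B!)$. On $\Omega_{T+1}$ we have $\sum_w\min(A_w,B_w)\le T+1$. Subtracting $e_w$ from both $A$ and $B$, we get
\begin{align*}
(T+1)W_{T+1}&\ge\sum_{\Omega_{T+1}}\sum_w\frac{\min(A_w,B_w)}{A!B!}\\
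&=\sum_{\Omega_T}\frac1{A!B!}\sum_w\frac1{\max(A_w,B_w)+1}\ \ge\ \frac{h^2}{2T+h}\,W_T .
\end{align*}
The last step is the Cauchy--Schwarz inequality, as $\sum_w\max(A_w,B_w)\le2T$.

The coefficient of $z^m$ in $\pi_T(S_1S_{-1})^T$ is $\gamma_T=\pi_T(T!/h^T)^2W_T$. The inequality above says that $(2T+h)\gamma_{T+1}\ge\lambda h\gamma_T$. Summing over $T$ gives
$$2\sum_TT\gamma_T+h\sum_T\gamma_T\ge\lambda h\sum_T\gamma_T .$$
Now $\sum_T\gamma_T=\Pi_\lambda(m)$. Since $T\pi_T=\lambda h\pi_{T-1}$, we also have $\sum_TT\gamma_T=\lambda h\,(S_1S_{-1}\Pi_\lambda)(m)$. This proves (\ref{e:add}).

\paragraph{Step 2: merging two random endpoints.} We claim that for $\lambda>0$,
\begin{equation}\label{e:merge}
S_{-1}^2\Pi_\lambda\preceq(2+12/\lambda^2)\,S_{-2}\Pi_\lambda .
\end{equation}
First let $T<2h$. For $A\in\mathbb N^H$ with $|A|=T$, the coefficients of $z^A$ in $S_{-2}S_1^{T+2}$ and in $S_1^T$ have ratio
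$$\frac{(T+1)(T+2)}{h^2}\cdot\frac1h\sum_w\frac1{(A_w+1)(A_w+2)}\ge\frac{(T+1)(T+2)}{12h^2}=\frac{\lambda^2\pi_T}{12\pi_{T+2}}.$$
Here we used Jensen's inequality and $T/h<2$. Multiplying by $S_{-1}^{T+2}$, we obtain
$$S_{-1}^2\,\pi_T(S_1S_{-1})^T\preceq\frac{12}{\lambda^2}\,S_{-2}\,\pi_{T+2}(S_1S_{-1})^{T+2}.$$
Now let $T\ge2h$. For $B\in\mathbb N^H$ with $|B|=T+2$, the coefficients of $z^{-B}$ in $S_{-2}S_{-1}^T$ and in $S_{-1}^{T+2}$ have ratio
$$\frac{h^2}{(T+1)(T+2)}\cdot\frac1h\sum_wB_w(B_w-1)\ge\frac{T+2-h}{T+1}\ge\frac12,$$
again by Jensen's inequality. Hence $S_{-1}^2\pi_T(S_1S_{-1})^T\preceq2S_{-2}\pi_T(S_1S_{-1})^T$. Summing over both ranges of $T$ proves (\ref{e:merge}).

\paragraph{Step 3: a fixed user has few unit tokens, whatever the value of $N$.} Fix $u\in H$ and a vector $m$ with zero sum, so that $P(m)>0$. Let $Y_j$ be the number of tokens of value $2^j$ on the pairs $(u,w)$, $w\in H$. It is Poisson with mean $\lambda_j$, and each of these tokens independently has the law $L_j=z_u^{2^j}S_{-2^j}$. Therefore
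$$\mu_j:=\E[Y_j\mid N=m]=\lambda_j\frac{(L_jP)(m)}{P(m)},\qquad\E[Y_j(Y_j-1)\mid N=m]=\lambda_j^2\frac{(L_j^2P)(m)}{P(m)}.$$
Apply (\ref{e:merge}) with $\lambda=\lambda_j$ in the variables $z^{2^j}$. Multiply by $z_u^{2^{j+1}}$ and by the other factors of $P$. This gives $L_j^2P\preceq(2+12/\lambda_j^2)L_{j+1}P$. By Jensen's inequality,
$$\mu_j(\mu_j-1)\le\frac{2\lambda_j^2+12}{\lambda_{j+1}}\,\mu_{j+1}\le80\cdot8^j\mu_{j+1}.$$
If $\mu_0\ge641$, it follows by induction that $\mu_j\ge641\cdot8^j$ for all $j$. This is impossible, because $\mu_j\le\lambda_j/P(m)\to0$. So $\mu_0<641$, and since $\lambda_0=2$,
\begin{equation}\label{e:user}
z_uS_{-1}P\preceq321\,P .
\end{equation}
(At vectors with nonzero sum both sides vanish.)

\paragraph{Step 4: conclusion.} As $N$ is symmetric, (\ref{e:user}) also gives $z_v^{-1}S_1P\preceq321P$ for every $v$. As $\Pi_2$ is a factor of $P$, (\ref{e:add}) gives $P\preceq4S_1S_{-1}P$. Hence
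$$z_uz_v^{-1}P\preceq4\,(z_uS_{-1})(z_v^{-1}S_1)P\preceq4\cdot321^2P\preceq2^{19}P$$
for all $u,v\in H$, which is the lemma. \qed

\subsection*{C\quad Proof of Lemma~\ref{l:amp}}

Put $\alpha_0=2^{20}$, $\nu=2\alpha_0/(\alpha_0-1)^2\le1/4$ and $c=\nu/20$. Step~2 below produces a constant $C_1\ge1$ that depends only on $c$. Define
$$R_0=16C_1\ln(2\alpha_0),\qquad C_2=C_1(1+R_0)e^{R_0^2},\qquad C_3=48\alpha_0C_2 .$$
Let $k=2\lceil C_4\ln(1/\eta)\rceil$, $B=\lceil C_3/(\eta\sqrt k)\rceil$ and $\sigma=B\sqrt k$. Then $C_3/\eta\le\sigma\le C_3/\eta+\sqrt k$. We fix the constant $C_4$ so large that, for all $\eta\le1/2$,
\begin{equation}\label{e:par}
26B\,e^{-k/256}<1,\qquad e^{-ck}\le\sigma^{-2},\qquad R_0\le\sqrt k .
\end{equation}
Note that $\sigma=O(1/\eta)$.

\paragraph{Step 1: the multipliers.} We find $a_1,\dots,a_k\in\{1,\dots,B\}$ such that
\begin{equation}\label{e:bias}
\sum_{i=1}^k(1-\cos a_it)\ge\frac k{10}\min\{1,B^2t^2\}\qquad\text{for }|t|\le\pi .
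\end{equation}
Set half of them equal to $B$. This handles $|t|\le\pi/B$, since $1-\cos x\ge x^2/5$ on $[-\pi,\pi]$. Choose the other half independently and uniformly. For $\pi/B\le t\le\pi$,
$$\sum_{a=1}^B\cos at=\frac{\sin((B+1/2)t)}{2\sin(t/2)}-\frac12\le\frac\pi{2t}\le\frac B2 .$$
By Hoeffding's inequality, the average of $\cos a_it$ over the random half exceeds $5/8$ with probability at most $e^{-k/256}$. Take a grid of at most $26B$ points of $[\pi/B,\pi]$ that comes within $1/(8B)$ of every point of this interval. By (\ref{e:par}), for some choice the average is at most $5/8$ on the whole grid. It is $B$-Lipschitz in $t$, so it is at most $3/4$ on the whole interval. There the sum in (\ref{e:bias}) is at least $k/8$, as required.

\paragraph{Step 2: a bound on differences.} Let $Y=\sum_{i=1}^ka_iZ_i$, and let $F$ be its mass function. For real $s,t$ with $|s|\le1$ we have $\mathrm{Re}\cosh(s+\mathrm it)\le\cos t+s^2$. So (\ref{e:mgf}) gives
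$$|\E e^{(s+\mathrm it)Z_1}|\le\frac1{(1+\nu(1-\cos t))(1-\nu s^2)}\le\exp\Big(s^2-\frac\nu2(1-\cos t)\Big).$$
By (\ref{e:bias}) and (\ref{e:par}), for $|s|\le1/B$ and $|t|\le\pi$,
$$|\E e^{(s+\mathrm it)Y}|\le e^{s^2\sigma^2}\big(e^{-c\sigma^2t^2}+\sigma^{-2}\big).$$
For $z=s+\mathrm it$ we have $\sum_y(F(y-1)-F(y))e^{zy}=(e^z-1)\E e^{zY}$ and $|e^z-1|\le e|z|$. Fourier inversion yields
$$|F(y-1)-F(y)|\,e^{sy}\le e^{s^2\sigma^2}\int_{-\pi}^\pi(|s|+|t|)\big(e^{-c\sigma^2t^2}+\sigma^{-2}\big)\,dt .$$
Take $s=\pm R/\sigma$, with the sign of $y$ and with $0\le R\le\sqrt k$. The integral is at most $\sigma^{-2}(R\sqrt{\pi/c}+1/c+2\pi(1+\pi))$. Hence, for a constant $C_1$ that depends only on $c$,
\begin{equation}\label{e:grad}
|F(y-1)-F(y)|\le C_1(1+R)e^{R^2}\sigma^{-2}e^{-R|y|/\sigma}.
\end{equation}

\paragraph{Step 3: a lower bound near zero.} The characteristic function of $Y$ is positive, so $F$ is largest at $0$. Since $\Var Y\le\sigma^2/4$, the at most $3\sigma$ integers in $[-\sigma,\sigma]$ carry mass at least $3/4$. Thus $F(0)\ge1/(4\sigma)$. Put $a_0=\lfloor\sigma/(8C_1)\rfloor\ge\sigma/(16C_1)$. By (\ref{e:grad}) with $R=0$,
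\begin{equation}\label{e:floor}
F(y)\ge\frac1{8\sigma}\qquad\text{for }|y|\le a_0 .
\end{equation}
Also $\sum_{i=0}^ka_i^2\le2\sigma^2=O(\eta^{-2})$.

\paragraph{Step 4: conclusion.} We have $X=Y+a_0Z_0$. Let $g$ be the mass function of $Z_0$, and write $m=a_0l+y_0$ with $0\le y_0<a_0$. By (\ref{e:floor}), both $\Pr[X=m]$ and $\Pr[X=m-1]$ are at least $g(l)/(8\sigma)$.

For $j\in\mathbb Z$ we have $g(l-j)\le\alpha_0^{|j|}g(l)$. By the choice of $R_0$, we also have $e^{-R_0|y_0+a_0j|/\sigma}\le(2\alpha_0)^{1-|j|}$. So (\ref{e:grad}) with $R=R_0$ gives
\begin{align*}
|\Pr[X=m]-\Pr[X=m-1]|&\le\sum_jg(l-j)\,|F(y_0+a_0j)-F(y_0+a_0j-1)|\\
&\le\frac{C_2\,g(l)}{\sigma^2}\sum_j\alpha_0^{|j|}(2\alpha_0)^{1-|j|}=\frac{6\alpha_0C_2\,g(l)}{\sigma^2}.
\end{align*}
The ratio of the two probabilities, in either order, is therefore at most $1+C_3/\sigma\le e^\eta$. \qed

\subsection*{D\quad Proof of Theorem~\ref{t:unif}}

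Let $Z$ be the total noise. The output is within cyclic distance $2|Z|$ of the true sum. Both lie in $\{0,\dots,n\Delta\}$, where cyclic and ordinary distances agree. So the mean squared error is at most
$$4\,\E Z^2\le\frac{16\,n\Delta^2}{0.81\,h\eps^2}\le\frac{20\,n\Delta^2}{h\eps^2}.$$

As in the proof of Theorem~\ref{t:main}(b), privacy reduces to that of the vector $\xi_H+M+r\in\mathbb Z_q^H$. Here $H\ni u$ has $h$ users, and $M$ collects the masks inside $H$. Let $\Gamma\sim G(h,p)$ be the graph on $H$, and let $c(\Gamma)$ be its number of components. Given $\Gamma$, the vector $M$ is uniform among the $q^{h-c(\Gamma)}$ vectors that sum to zero on every component. To see this, fix all masks outside a spanning forest.

The total noise of any $h/2$ or more users contains an independent $Geom(e^{0.9\eps/\Delta})$ summand. So the noisy sum of such a set is $(0.9\eps,0)$-private. This settles the case $p=1$, and we assume $p<1$.

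\paragraph{Part (a).} Put $\zeta=\eps/20$. We count as in the Fortuin--Kasteleyn representation of the Potts model: $q^{c(\Gamma)}$ is the number of $q$-colorings of $H$ in which no edge joins different colors. At most $q\binom hjq^j$ colorings have a largest class of size $h-j$. Each of them has at least $hj/2$ pairs of differently colored users. Hence
$$\E q^{c(\Gamma)-1}\le\sum_j\binom hjq^je^{-phj/2}=(1+qe^{-ph/2})^h\le e^\zeta .$$
In particular $\Pr[c(\Gamma)>1]\le(e^\zeta-1)/(q-1)\le1-e^{-\zeta}$. For every $m$ with zero sum we get
$$e^{-\zeta}\le\Pr[c(\Gamma)=1]\le q^{h-1}\Pr[M=m]\le\E q^{c(\Gamma)-1}\le e^\zeta .$$
Thus $\Pr[\xi_H+M+r=y]$ is within a factor $e^{\zeta}$ of
$$q^{1-h}\Pr\Big[\sum_{v\in H}(\xi_v+r_v)\equiv\sum_{v\in H}y_v\pmod q\Big].$$
Changing $\xi_u$ changes it by a factor of at most $e^{2\zeta+0.9\eps}=e^\eps$.

\paragraph{Part (b).} Given $\Gamma$, the vector $\xi_H+M+r$ can be generated from the noisy sums of the components. It remains to show that the component of $u$ has fewer than $h/2$ users with probability at most $\delta$. Put $\lambda=ph$. By Cayley's formula, it has exactly $j\le h/2$ users with probability at most
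$$\binom{h-1}{j-1}j^{j-2}p^{j-1}(1-p)^{j(h-j)}\le\big(e\lambda e^{-\lambda/2}\big)^j\le\big(4e^{-\lambda/4}\big)^j=(\delta/2)^j .$$
The sum of these bounds over $j\ge1$ is at most $\delta$. \qed

\end{document}
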